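\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{Asu}{Assumption}
\newtheorem{Rem}{Remark}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\zd}{z_{\mathtt d}}
\newcommand{\ud}{u_{\mathtt d}}
\newcommand{\ed}{\eta_{\mathtt d}}
\newcommand{\xe}{x_{\mathtt e}}
\newcommand{\qn}{q_{\mathtt n}}
\newcommand{\Vn}{V_{\mathtt n}}
\newcommand{\rn}{r_{\mathtt n}}

\title{Regulation Beyond Side Pull-In for Mirror-Symmetric\\ Weakly Coupled Electromechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mirror-symmetric electromechanical device, the lateral modes do not feel the input to first order. Once one of them has negative stiffness (side pull-in), no controller makes the set-point Lyapunov stable. We study when the set-point can still be approached. We consider port-Hamiltonian models with finitely many damped lateral modes, along a branch of equilibria that satisfies explicit controllability and nondegeneracy conditions. If the dominant lateral mode is oscillatory at one point of the branch, then exponential regulation is possible from all sufficiently small lateral states. This holds for any number of unstable modes, even with one input, and with the state and input arbitrarily close to the branch. If instead a simple real mode strictly dominates along the whole branch, such near-static regulation is impossible. The controller measures the full state and applies a finite maneuver followed by a static feedback. The positive result persists under small known asymmetries. It also extends to nondegenerate periodic references that are reachable to and from the set-point and have no more non-decaying modes than it has. For a comb drive with an underdamped drive mode and one lateral mode, set-points beyond side pull-in can be regulated if and only if the lateral quality factor exceeds $1/2$.
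\end{abstract}

\noindent\emph{Keywords:} Electromechanical systems, Port-Hamiltonian systems, Side pull-in, Coupled damping, Trajectory tracking, Bilinear systems.

\section{Introduction}

In weakly coupled electromechanical (EM) systems, such as electrostatic microactuators and magnetic suspensions, the input moves the mechanical part only through a position-dependent capacitance or inductance. Their travel range is limited by pull-in, and extending it is a main purpose of control. When pull-in occurs in the driven coordinate, feedback removes it \cite{MBD}. The port-Hamiltonian (pH) framework gives systematic designs \cite{RO}. In particular, Javanmardi, Borja, Yazdanpanah and Scherpen \cite{JBYS} propose a common pH model for these systems, static regulation and tracking laws, and coupled damping as a way to improve the transient.

A second kind of pull-in breaks the symmetry of the device. A comb drive snaps sideways \cite{LGE}, and a charge-controlled plate tips \cite{SB}. By symmetry, the lateral modes are uncontrollable in the linearization. Hence, no method that certifies Lyapunov stability or contraction can pass this point. The usual remedies are a stiffer suspension \cite{LGE} or additional lateral electrodes \cite{Bor}. With the drive voltage alone, the closest results we know use a permanent oscillatory excitation \cite{KHC,Wic}. The thesis \cite{Wic} delays side pull-in in this way and reports that charge control and position feedback are ineffective against it. Fast loading can also carry a structure across an unstable interval, to a state that is stable again \cite{Rate}.

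However, the regulation problem posed in \cite{JBYS} asks for convergence to the set-point, and instability does not exclude this. The input changes the lateral stiffness, so it can turn the \emph{direction} of the lateral state, however small that state is. The question is whether every direction can be turned into the stable subspace when there are many unstable modes, one input, arbitrary damping, and almost no voltage margin. Our contributions, for mirror-symmetric systems satisfying the controllability and nondegeneracy conditions of Assumption~\ref{as:branch}, are as follows.

\begin{itemize}
\item We prove a spectral dichotomy (Theorem~\ref{th:main}). If the rightmost lateral eigenvalues are non-real somewhere on the branch of equilibria, exponential regulation from small lateral states is possible within every neighborhood of the branch. The number of unstable modes plays no role. If a simple real eigenvalue strictly dominates everywhere, regulation is impossible within a thin neighborhood. Only the borderline case of ties is left open.
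\item We show that the positive result survives a small known asymmetry, with a set of initial states and an input range that do not depend on it (Theorem~\ref{th:imp}). If the asymmetric device has a stabilizable linearization, its set-point is also made exponentially stable.
\item We track periodic references that are regular (Definition~\ref{df:reg}), are reachable to and from the set-point, and have no more non-decaying modes than it has (Theorem~\ref{th:track}).
\item If all lateral modes are oscillatory at one point of the branch, we show that a normalized coupled damping makes the lateral state decay faster than the instability would make it grow (Proposition~\ref{pr:rate}).
\end{itemize}

Passing to directions is a classical idea for bilinear systems \cite{CK,CSS}. Gr\"une \cite{Gr} used it at singular points of nonlinear systems, where he derives exponential stabilization from asymptotic controllability of the bilinearization. The scalar oscillator whose stiffness is a free input is a standard example of this theory \cite{CK}. What we add is a criterion that decides the controllability question in any dimension from the frozen spectra, when the stiffness is accessible only through the EM dynamics. It rests on a dimension count (Lemma~\ref{le:index}) and an inertia count for the symmetric mechanical pencil (Lemma~\ref{le:inertia}).

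Section~\ref{sec:pre} collects facts on steering directions, and Section~\ref{sec:model} describes the model and the problem. Regulation, tracking and convergence rates are treated in Sections~\ref{sec:reg}, \ref{sec:track} and \ref{sec:damp}. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} concludes.

\emph{Notation.} The line spanned by $\xi\neq0$ is $[\xi]$, and we call it a direction. The projective space of $\Rr^{2d}$ is $\PP$, and that of a subspace $L$ is $\PP L$. We write $Q\succ0$ ($Q\succeq 0$) for a positive definite (semi-definite) matrix. The positive constants $c,C$ may change from line to line.

\section{Preliminaries}\label{sec:pre}

Consider the smooth cascade
\begin{equation}\label{eq:cas}
\dot z=f(z)+Bu,\qquad \dot\xi=A(z)\xi,\qquad z\in\Rr^n,\quad \xi\in\Rr^{2d}.
\end{equation}
It induces a control system for $(z,[\xi])$. Fix an open set $\WW$ of pairs $(z,u)$, called the \emph{operating region}. \emph{Steering} always means a finite-time transfer by a piecewise continuous input, with $(z,u)$ in a compact subset of $\WW$.

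A \emph{reference} is a smooth periodic solution $(z^\star,u^\star)$ of the first equation in \eqref{eq:cas} with values in $\WW$. We choose a period $T$ for which the transition matrix of $A(z^\star(t))$ has a real Floquet form $\Theta(t)e^{t\bar A}$, with $\Theta$ $T$-periodic and $\Theta(0)=I$. An equilibrium is a reference with $T=1$, $\Theta=I$ and $\bar A=A(z^\star)$.

\begin{dfn}\label{df:reg}
A reference is \emph{regular} if $\bar A$ is diagonalizable over $\mathbb C$ and, for $z(0)=z^\star(0)$ and every $\xi(0)\ne0$, the map $u\mapsto(z(T),[\xi(T)])$ has a surjective derivative at $u^\star$.
\end{dfn}

Let $a_1\ge\dots\ge a_{2d}$ be the real parts of the eigenvalues of $\bar A$, and put $a_{2d+1}=-\infty$. Let $L_a$ be the real invariant subspace of the eigenvalues with real part $a$, and let $E_a=\bigoplus_{b\ge a}L_b$. The \emph{level} of $[\xi]$ is the largest $a$ such that $\xi$ has a nonzero component in $L_a$. The next lemma is a form of the known description of chains for linear flows on projective space \cite{CK}.

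\begin{lem}\label{le:chain}
For a regular reference, if $[\xi]$ has level $a$, then $(z^\star(0),[\xi])$ can be steered to every point of $\{z^\star(0)\}\times\PP E_a$.
\end{lem}

\begin{proof}
Let $g=e^{T\bar A}$ act on $\PP$. Choose an inner product for which $e^{-bT}g$ is orthogonal on each $L_b$. Then $g$ is an isometry of $\PP L_b$ for the angular distance. By regularity, the inverse function theorem with parameters, and compactness of $\PP$, there is $\delta>0$ with the following property. In one period we can steer from $(z^\star(0),\chi)$ to $(z^\star(0),\chi')$ whenever $\operatorname{dist}(g\chi,\chi')<\delta$.

Starting from $\chi\in\PP L_b$, $j$ such steps reach the whole ball of radius $j\delta$ about $g^j\chi$ in $\PP L_b$. Hence, any two points of $\PP L_b$ can be steered to each other. Since $g^j[\xi]$ approaches $\PP L_a$, we reach all of $\PP L_a$. If $b>a$ and $L_b\neq\{0\}$, one more step adds a small component in $L_b$ and produces a direction of level $b$. So we reach all of $\PP L_b$ as well.

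Finally, let $0\ne\xi'\in E_a$, and let $b\ge a$ be the smallest number such that $\xi'$ has a nonzero component in $L_b$. For large $j$, the point $g^{-j}[\xi']$ is within $\delta$ of $\PP L_b=g\,\PP L_b$, so it is reachable. Applying $u^\star$ for $j$ periods then leads to $[\xi']$.
\end{proof}

The following lemma says that an obstruction to steering must appear as a spectral gap in the same position at every reference. It is related in spirit to the link between invariant cones and dominated splittings \cite{BG}.

\begin{lem}\label{le:index}
Consider a family of regular references whose initial points can be steered to each other. Fix $(z(0),[\xi(0)])$ such that $z(0)$ can be steered to these points. There is an integer $\nu\in\{1,\dots,2d\}$ such that, for every reference in the family, $a_\nu>a_{\nu+1}$ and every point of $\{z^\star(0)\}\times\PP E_{a_\nu}$ is reachable from $(z(0),[\xi(0)])$.
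\end{lem}

\begin{proof}
For one reference, let $a$ be the least level of a direction that is reachable over $z^\star(0)$, and put $\nu=\dim E_a$. Then $a=a_\nu>a_{\nu+1}$, and all of $\PP E_a$ is reachable by Lemma~\ref{le:chain}. Let $a'$, $\nu'$, $L'_b$ be the corresponding objects for another reference.

A fixed transfer of $z$ between the two initial points acts on $\xi$ by an invertible linear map. The image of $E_a$ is therefore a $\nu$-dimensional subspace all of whose directions are reachable. By minimality of $a'$, it intersects $\bigoplus_{b<a'}L'_b$ only at zero. The latter subspace has codimension $\nu'$, so $\nu\le\nu'$. Exchanging the references gives $\nu=\nu'$.
\end{proof}

\section{Modeling and Problem Formulation}\label{sec:model}

We use the model of \cite{JBYS},
\begin{equation}\label{eq:pH}
\begin{gathered}
\dot q=\nabla_p\HH,\qquad \dot p=-\nabla_q\HH-R_{\mathtt m}\nabla_p\HH,\qquad
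\dot x_{\mathtt e}=(J_{\mathtt e}-R_{\mathtt e})\nabla_{\xe}\HH+G_{\mathtt e}u,\\
\HH=\tfrac12p^\top M^{-1}(q)p+V(q)+\tfrac12\xe^\top\Psi(q)\xe .
\end{gathered}
\end{equation}
Here $q,p$ are positions and momenta, and $\xe$ collects charges or fluxes. The functions $M\succ0$, $V$ and $\Psi\succ0$ are smooth on an open set, and the other matrices are constant. Split $q=(\qn,\theta)$ and $p=(p_{\mathtt n},p_\theta)$ with $\theta\in\Rr^d$. We call $z=(\qn,p_{\mathtt n},\xe)\in\Rr^n$ the \emph{nominal} state and $\xi=(\theta,p_\theta)$ the \emph{lateral} state, and write $\eta=(z,\xi)$.

\begin{Asu}\label{as:mirror}
$\HH(z,-\xi)=\HH(z,\xi)$, and $R_{\mathtt m}=\operatorname{diag}(R_{\mathtt n},R)$ with $R\succ0$.
\end{Asu}

Under this mirror symmetry, \eqref{eq:pH} takes, near $\xi=0$, the form
\begin{equation}\label{eq:full}
\dot z=f(z,\xi)+Bu,\qquad \dot\xi=A(z,\xi)\xi ,
\end{equation}
with $f,A$ smooth and $f$ even in $\xi$. Setting $f(z)=f(z,0)$ and $A(z)=A(z,0)$ gives \eqref{eq:cas}. More precisely, for a constant $\varrho>0$ the variable $\hat\xi=\xi/\varrho$ satisfies
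\begin{equation}\label{eq:scaled}
\dot z=f(z,\varrho\hat\xi)+Bu,\qquad \dot{\hat\xi}=A(z,\varrho\hat\xi)\hat\xi ,
\end{equation}
which is smooth in $\varrho$ and reduces to \eqref{eq:cas} at $\varrho=0$.

Fix a \emph{branch}, that is, a continuous path $(z_s,u_s)$, $0\le s\le1$, with $f(z_s)+Bu_s=0$. Typically it starts near the unloaded rest state. It ends at the set-point $(\zd,\ud)=(z_1,u_1)$, and we put $\ed=(\zd,0)$ and $F_s=Df(z_s)$. Define the lateral inertia and stiffness by $M_s^{-1}=\nabla^2_{p_\theta}\HH(z_s,0)$ and $K_s=\nabla^2_\theta\HH(z_s,0)$. Since the momenta vanish at equilibria,
\begin{equation}\label{eq:pencil}
A(z_s)=\begin{bmatrix}0&M_s^{-1}\\-K_s&-RM_s^{-1}\end{bmatrix},\qquad
\det\big(\lambda I-A(z_s)\big)=\frac{\det P_s(\lambda)}{\det M_s},
\end{equation}
where $P_s(\lambda)=\lambda^2M_s+\lambda R+K_s$. The ordered real parts $a_j(s)$ of the eigenvalues of $A(z_s)$ are continuous in $s$.

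\begin{dfn}\label{df:wc}
The equilibrium $z_s$ is \emph{well coupled} if the eigenvalues $\lambda_i$ of $A(z_s)$ are simple and
\begin{equation}\label{eq:rank}
\operatorname{rank}\begin{bmatrix}F_s-(\lambda_i-\lambda_j)I&B\\ c_{ij}^\top&0\end{bmatrix}=n+1\qquad\text{for all }i\ne j .
\end{equation}
Here $c_{ij}=\nabla_z\big(\ell_i^\top A(z)\xi_j\big)|_{z=z_s}$, and $\ell_i,\xi_j$ are fixed left and right eigenvectors of $A(z_s)$ with $\ell_i^\top\xi_j=\delta_{ij}$.
\end{dfn}

\begin{Asu}\label{as:branch}
\begin{itemize}
\item[(a)] $(F_s,B)$ is controllable for every $s$.
\item[(b)] The set $\mathcal S$ of those $s$ for which $z_s$ is well coupled is dense in $[0,1]$ and contains $1$.
\item[(c)] $\dim\ker P_s(a)\le1$ for every $s$ and every real $a$.
\item[(d)] $K_1$ is nonsingular and has $k\ge1$ negative eigenvalues.
\end{itemize}
\end{Asu}

Condition (a) concerns the model without lateral modes. Condition (b) says that modulating the input at the difference of two lateral eigenvalues couples the two modes. Condition (c) is the usual non-crossing rule: symmetric matrices of corank at least two have codimension three, while $(s,a)$ provides only two parameters. It always holds if $d=1$. Condition (d) places the set-point beyond side pull-in. Section~\ref{sec:ex} verifies all four for single-input devices with any $d$.

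We record the spectrum at the set-point. If $P_1(\lambda)\phi=0$ with $\phi\ne0$ and $\lambda$ non-real, then $\operatorname{Re}\lambda=-\phi^*R\phi/(2\phi^*M_1\phi)<0$. On $a\ge0$, the ordered eigenvalues of the symmetric matrix $P_1(a)$ increase strictly to infinity. Exactly $k$ of them cross zero, at distinct points by (c). Hence
\begin{equation}\label{eq:spec}
a_1(1)>\dots>a_k(1)>0>a_{k+1}(1).
\end{equation}
Moreover, for $j\le k$ and $a$ slightly below $a_j(1)$, the matrix $P_1(a)$ has exactly $j$ negative eigenvalues.

From now on, operating regions are required to contain the branch. By (a) and the linear test for local controllability, all points near $z_s$ can be steered to and from $z_s$. By connectedness of $[0,1]$, all points of the branch can be steered to each other. The set $\mathcal Z$ of nominal states that can be steered to $\zd$ is thus open and contains the branch.

The \emph{regulation problem} is to drive $\eta$ to $\ed$ from $z(0)\in\mathcal Z$ and every small $\xi(0)$, keeping $(z,u)\in\WW$ and $\xi$ small. The last requirement excludes lateral contact. The \emph{tracking problem} is the same with $(z^\star(t),0)$ in place of $\ed$. We use \emph{two-stage controllers}. Such a controller is a finite list of pairs, each consisting of an input on a bounded time interval and a memoryless feedback that takes over afterwards. The initial state selects the pair.

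\section{Set-point Regulation Control Design}\label{sec:reg}

\subsection{Regulation for symmetric EM systems}

We call the branch \emph{ringing} if, for some $s$, all eigenvalues of $A(z_s)$ with real part $a_1(s)$ are non-real. For a branch that starts close enough to the rest state, it suffices that the slowest lateral modes of the unloaded device be oscillatory.

\begin{Thm}\label{th:main}
Let Assumptions~\ref{as:mirror} and \ref{as:branch} hold.
\begin{itemize}
\item[(i)] Suppose the branch is ringing, and put $\sigma=-a_{k+1}(1)>0$. For every operating region $\WW$ and every compact $\mathcal X\subset\mathcal Z$, there are $C,\varrho_0>0$ and a two-stage controller with time-invariant second stage that have the following property. Every solution of \eqref{eq:pH} with $z(0)\in\mathcal X$ and $|\xi(0)|\le\varrho_0$ keeps $(z,u)\in\WW$ and satisfies, for all $t\ge0$,
\begin{equation}\label{eq:est}
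|z(t)-\zd|+|u(t)-\ud|\le Ce^{-\sigma t},\qquad |\xi(t)|\le Ce^{-\sigma t}|\xi(0)| .
\end{equation}
\item[(ii)] Suppose $a_1(s)>a_2(s)$ for all $s$. Then there are an operating region $\WW$, a number $\varrho_0>0$, and nonempty open cones $\mathcal C(z)\subset\Rr^{2d}$ with the following property. Whatever the input, no solution with $\xi(0)\in\mathcal C(z(0))$ that keeps $(z,u)\in\WW$ and $|\xi|\le\varrho_0$ converges to $\ed$.
\end{itemize}
\end{Thm}

The only case not covered is that in which a real eigenvalue is rightmost for every $s$, but $a_1(s)=a_2(s)$ for some $s$. The proof uses three lemmas.

\begin{lem}\label{le:reg}
For $s\in\mathcal S$, the equilibrium $z_s$ is a regular reference.
\end{lem}

\begin{proof}
Write $F=F_s$ and $\bar A=A(z_s)$, and fix $\xi(0)=\sum_j\beta_j\xi_j\ne0$. An input variation $\delta u$ produces
\[
\delta\dot z=F\delta z+B\delta u,\quad \delta z(0)=0,\qquad
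e^{-T\bar A}\delta\xi(T)=\int_0^Te^{-t\bar A}\,DA(z_s)[\delta z(t)]\,e^{t\bar A}\xi(0)\,dt .
\]
Suppose the derivative in Definition~\ref{df:reg} is not onto. Then there is $(\pi_T,\ell)\ne0$, with $\ell=\sum_i\alpha_i\ell_i$ and $\ell^\top\xi(0)=0$, such that for all $\delta u$
\[
\pi_T^\top\delta z(T)+\int_0^T\psi(t)^\top\delta z(t)\,dt=0,\qquad
\psi(t)=\sum_{i,j}\alpha_i\beta_je^{(\lambda_j-\lambda_i)t}c_{ij}.
\]
Let $\dot\pi=-F^\top\pi-\psi$ with $\pi(T)=\pi_T$. The left side equals $\int_0^T\pi^\top B\,\delta u\,dt$, so $B^\top\pi\equiv0$. If $\ell=0$, controllability gives $\pi_T=0$, which is excluded. Thus the sets $\mathcal I=\{i:\alpha_i\ne0\}$ and $\mathcal J=\{j:\beta_j\ne0\}$ are nonempty. Since $\sum_i\alpha_i\beta_i=0$, they are not the same singleton.

Choose a real-linear map $h:\mathbb C\to\Rr$ that is injective on the spectrum. The maximum and the minimum of $h(\lambda_j-\lambda_i)$ on $\mathcal I\times\mathcal J$ are each attained at a unique pair, and they are not both zero. Hence there is a pair $(i,j)$ with $i\ne j$ whose exponent $\mu=\lambda_j-\lambda_i$ is shared by no other pair in $\mathcal I\times\mathcal J$.

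The function $\pi$ is an exponential polynomial. Let $e^{\mu t}\sum_{l=0}^{l_0}t^l\pi_l$ be its part with exponent $\mu$. Then $B^\top\pi_l=0$ for all $l$. If $l_0\ge1$, the differential equation gives $(F^\top+\mu I)\pi_{l_0}=0$, so $\pi_{l_0}=0$ by the Hautus test. We may therefore take $l_0=0$, and obtain
\[
(F^\top+\mu I)\pi_0+\alpha_i\beta_jc_{ij}=0,\qquad B^\top\pi_0=0 .
\]
As $\alpha_i\beta_j\neq0$, this contradicts \eqref{eq:rank}.
\end{proof}

Thus Lemma~\ref{le:index} applies to the family $\{z_s:s\in\mathcal S\}$. The mechanical structure enters through the next lemma.

\begin{lem}\label{le:inertia}
Suppose $1\le\nu<2d$ and $a_\nu(s)>a_{\nu+1}(s)$ for all $s\in\mathcal S$. The number $\iota$ of negative eigenvalues of $P_s(a)$ is the same for all $s\in\mathcal S$ and all $a\in(a_{\nu+1}(s),a_\nu(s))$. If the branch is ringing, then $\nu>k$.
\end{lem}

\begin{proof}
For $s\in\mathcal S$, the matrix $P_s(a)$ is nonsingular throughout the gap, so the number in question is a function $\iota(s)$. For all $s\in[0,1]$, put $\bar a(s)=\frac12(a_\nu(s)+a_{\nu+1}(s))$ and $Q(s)=P_s(\bar a(s))$. This is a continuous family of symmetric matrices.

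For $s\in\mathcal S$, exactly $\nu$ eigenvalues of $A(z_s)$ lie to the right of $\bar a(s)$, and the non-real ones come in pairs. By \eqref{eq:pencil}, $\det Q(s)$ has sign $(-1)^\nu$. Hence $\iota(s)\equiv\nu\pmod 2$. Now take any $s_0\in[0,1]$. Since $\dim\ker Q(s_0)\le1$, the number of negative eigenvalues of $Q(s)$ takes at most two consecutive values near $s_0$. Only one of them has the right parity, so $\iota$ is constant on the points of $\mathcal S$ near $s_0$. As $\mathcal S$ is dense and $[0,1]$ is connected, $\iota$ is constant.

Next, $P_s(a)\succ0$ for large $a$. As $a$ decreases, its number of negative eigenvalues changes only at real eigenvalues of $A(z_s)$, and by at most one at each. Therefore, for every $s\in\mathcal S$,
\begin{equation}\label{eq:count}
\iota\le\#\{\text{real eigenvalues among the $\nu$ rightmost eigenvalues of }A(z_s)\}.
\end{equation}
Suppose $\nu\le k$. The observation after \eqref{eq:spec} gives $\iota=\nu$. By \eqref{eq:count}, the $\nu$ rightmost eigenvalues are then real for every $s\in\mathcal S$. But the set of $s$ at which all eigenvalues with real part $a_1(s)$ are non-real is open. For a ringing branch it is nonempty, so it meets $\mathcal S$. This is a contradiction.
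\end{proof}

The last lemma holds the state on a decaying mode. We state it for references, so that it also serves for tracking. The gain is the classical weighted-Gramian one, cf.\ \cite{Ch}.

\begin{lem}\label{le:hold}
Consider a regular reference and an eigenvalue $\lambda=a+\mathrm i\omega$ of $\bar A$ with $a<0$. Let $L$ be a corresponding real eigenline or eigenplane. There are $C,\delta>0$ and a feedback with the following property. If $|z(0)-z^\star(0)|$, $\operatorname{dist}([\xi(0)],\PP L)$ and $|\xi(0)|$ are less than $\delta$, with $\xi(0)\ne0$, then the solution of \eqref{eq:full} keeps $(z,u)\in\WW$ and satisfies
\[
|z(t)-z^\star(t)|+|u(t)-u^\star(t)|\le Ce^{at},\qquad |\xi(t)|\le Ce^{at}|\xi(0)| .
\]
The feedback is a smooth function of $(t,z,\xi/|\xi|)$ on its domain. It is $T$-periodic in $t$, and independent of $t$ for an equilibrium.
\end{lem}

\begin{proof}
Choose coordinates in which $\bar A=\operatorname{diag}(\lambda,A')$, identifying $L$ with $\mathbb C$, or with $\Rr$ if $\omega=0$. Write $\Theta(t)^{-1}\xi=\rho\,(e^{\mathrm i\varphi},y)$ with $\rho>0$. In the real case, $\varphi\in\{0,\pi\}$ is constant. Put $v=(z-z^\star(t),y)$. In these variables \eqref{eq:full} is smooth up to $\rho=0$, and reads
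\begin{gather*}
\dot v=\mathcal A(t,\varphi)v+\mathcal B(u-u^\star)+O(|v|^2+\rho),\\
\dot\varphi=\omega+O(|v|+\rho),\qquad \dot\rho=\big(a+O(|v|+\rho)\big)\rho ,
\end{gather*}
where $\mathcal B^\top=[B^\top\ 0]$ and $\mathcal A$ is periodic in both arguments.

Let $\Phi(\tau)$ be the fundamental matrix of $\tau\mapsto\mathcal A(t+\tau,\varphi+\omega\tau)$, with $\Phi(0)=I$. For $\beta>\max\|\mathcal A\|+2|a|$, define
\[
W(t,\varphi)=\int_0^\infty e^{-2\beta\tau}\,\Phi(\tau)^{-1}\mathcal B\mathcal B^\top\Phi(\tau)^{-\top}d\tau .
\]
This matrix is smooth and periodic. By regularity, the linearized $v$-equation is controllable on each interval $[jT,(j+1)T]$ for every phase, so $W\succ0$. Differentiation gives
\[
\partial_tW+\omega\,\partial_\varphi W=\mathcal AW+W\mathcal A^\top+2\beta W-\mathcal B\mathcal B^\top .
\]
Apply the control law
\begin{equation}\label{eq:law}
u=u^\star-\tfrac12\mathcal B^\top W^{-1}v .
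\end{equation}
For small $|v|+\rho$, the function $U=v^\top W^{-1}v$ satisfies
\[
\dot U=-2\beta U+O(|v|^3+|v|\rho)\le-\beta U+C\rho^2 .
\]
Hence $U+C'\rho^2$, with $C'$ large, decreases exponentially near $(v,\rho)=0$. In particular, $(z,u)$ stays close to the reference, and $\int_0^\infty(|v|+\rho)\,dt$ is uniformly bounded. The equation for $\rho$ now gives $\rho(t)\le C\rho(0)e^{at}$. Since $\beta>2|a|$, the inequality for $U$ gives $|v(t)|\le Ce^{at}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) Let $L$ be an eigenline or eigenplane of $A(\zd)$ with real part $a_{k+1}(1)$. Take $z(0)\in\mathcal X$ and a unit vector $\hat\xi(0)$. The integer $\nu$ of Lemma~\ref{le:index} exceeds $k$, either because $\nu=2d$ or by Lemma~\ref{le:inertia}. Thus $L\subset E_{a_\nu(1)}$, and some input steers \eqref{eq:cas} from $(z(0),[\hat\xi(0)])$ into $\{\zd\}\times\PP L$.

By continuous dependence in \eqref{eq:scaled}, the same input works for \eqref{eq:full} for all nearby $(z(0),\hat\xi(0))$ and all small $\varrho=|\xi(0)|>0$. That is, it keeps $(z,u)\in\WW$ and $|\xi|\le C\varrho$, and it ends in the set of initial states of Lemma~\ref{le:hold}. Finitely many of these neighborhoods cover the product of $\mathcal X$ and the unit sphere. Following each input by \eqref{eq:law} gives \eqref{eq:est}.

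If $\xi(0)=0$, then $\xi\equiv0$. In this case, finitely many inputs bring $\mathcal X$ close to $\zd$, and we follow them by a linear feedback that places the poles of $(F_1,B)$ to the left of $-\sigma$.

(ii) On a compact neighborhood of $\{z_s\}$, the matrix $A(z)$ has a simple real eigenvalue $\lambda(z)$, and the other eigenvalues have real part less than $\lambda(z)-2\gamma$. We may take $0<\gamma<\lambda(\zd)$. Let $\Pi(z)$ be the spectral projection of $\lambda(z)$, put $a(z)=\lambda(z)-\gamma$, and define the smooth family of quadratic forms
\[
\Omega(z,\xi)=|\Pi(z)\xi|^2-\int_0^\infty\big|e^{\tau(A(z)-a(z)I)}(I-\Pi(z))\xi\big|^2d\tau .
\]
For frozen $z$, its derivative along $\dot\xi=A(z)\xi$ is $2a\Omega+2\gamma|\Pi\xi|^2+|(I-\Pi)\xi|^2$. Along \eqref{eq:full} we therefore have
\[
\dot\Omega\ge2a(z)\Omega+\big(c-C|\dot z|-C|\xi|\big)|\xi|^2 .
\]
Since $f(z)+Bu$ vanishes on the branch, the bracket is positive if $\WW$ is thin and $\varrho_0$ is small. Put $\mathcal C(z)=\{\xi:\Omega(z,\xi)>0\}$. If $\Omega$ is positive initially, it stays positive. If the solution converged to $\ed$, then eventually $a(z)>0$ and $\Omega$ would increase. This contradicts $\Omega\to0$.
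\end{proof}

\begin{Rem}
Part (i) cannot be improved to Lyapunov stability. By \eqref{eq:spec}, the form $\Omega(\zd,\xi)$ is always defined. Its derivative contains no term in $\dot z$, so $\dot\Omega\ge2a(\zd)\Omega$ in a fixed neighborhood of $\ed$, for every input. Solutions that start with $\Omega>0$ must leave this neighborhood. In \eqref{eq:est}, the nominal state makes the excursion while the lateral state stays small.
\end{Rem}

\subsection{Regulation for nearly symmetric EM systems}

A fabricated device is not exactly symmetric. We therefore add to the right side of \eqref{eq:full} a smooth vector field $\Delta(\eta)$ with $\sup(|\Delta|+|D\Delta|)\le\varepsilon$. No structure is imposed on $\Delta$, but it is assumed to be known.

\begin{Thm}\label{th:imp}
In the setting of Theorem~\ref{th:main}(i), there are $C,\varrho_0,\varepsilon_0>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_0$ and all such $\Delta$. The perturbed system has an equilibrium $(\tilde\eta,\tilde u)$ within $C\varepsilon$ of $(\ed,\ud)$. For every initial state with $z(0)\in\mathcal X$ and $|\xi(0)|\le\varrho_0$, there is an input under which $(\eta,u)$ converges exponentially to $(\tilde\eta,\tilde u)$ and
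\begin{equation}\label{eq:imp}
(z(t),u(t))\in\WW,\qquad |\xi(t)|\le C\big(|\xi(0)|+\varepsilon\big)\qquad(t\ge0).
\end{equation}
If the linearization at $(\tilde\eta,\tilde u)$ is stabilizable, a two-stage controller, depending on $\Delta$, achieves this and also makes $\tilde\eta$ locally exponentially stable.
\end{Thm}

\begin{proof}
\emph{Stable manifold.} Choose $\Lambda$ such that $F_1+B\Lambda$ is Hurwitz, and call $u=\ud+\Lambda(z-\zd)$ the nominal law. Under this law and with $\Delta=0$, the Jacobian at $\ed$ is $\operatorname{diag}(F_1+B\Lambda,A(\zd))$. It is hyperbolic by \eqref{eq:spec}. Split $\xi=(\xi^+,\xi^-)$ into its unstable part $\xi^+\in\Rr^k$ and its stable part.

The stable manifold theorem for Lipschitz-small perturbations of a hyperbolic linear system \cite{Ha} gives the following, with constants and a neighborhood $\mathcal N$ of $\ed$ independent of $\Delta$ for small $\varepsilon$. There is an equilibrium $\tilde\eta=\ed+O(\varepsilon)$. Every solution that stays in $\mathcal N$ converges to it exponentially. Its local stable manifold is a Lipschitz graph $\xi^+=\Gamma(z,\xi^-)$, on which $|\eta(t)-\tilde\eta|\le Ce^{-ct}|\eta(0)-\tilde\eta|$. The vector field differs from its unperturbed linearization by $O(\varepsilon+|\eta-\ed|^2)$. Hence the variation-of-constants formula for the bounded component $\xi^+$ yields
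\begin{equation}\label{eq:graph}
|\Gamma(\zd,\xi^-)|\le C\big(\varepsilon+|\xi^-|^2\big).
\end{equation}

\emph{Landing.} We claim that there are $\delta,N,\varrho_1>0$ with the following property. Every state with $|z-\zd|\le\delta$ and $N\varepsilon\le\varrho=|\xi|\le\varrho_1$ can be steered to a point of this graph with $z=\zd$, with $|\xi|\le C\varrho$ along the way.

Fix a unit vector $\hat\xi_0$. As in Theorem~\ref{th:main}, steer \eqref{eq:cas} from $(\zd,[\hat\xi_0])$ into $\{\zd\}\times\PP L$, and then apply $\ud$ for one unit of time. By Lemma~\ref{le:reg}, the input on this last interval can be varied linearly in a parameter $\alpha\in\Rr^{n+k}$ so that the final value $h(\alpha)$ of $(z-\zd,\xi^+)$ satisfies $h(0)=0$ and $Dh(0)=I$. Choose $\bar\alpha>0$ such that, for $|\alpha|\le\bar\alpha$, the transfer stays in $\WW$ and $|h(\alpha)-\alpha|\le\bar\alpha/2$.

Apply the same inputs to the perturbed system, and let $\tilde h(\alpha)$ be the final value of
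\[
\big(z-\zd,\ \varrho^{-1}(\xi^+-\Gamma(\zd,\xi^-))\big).
\]
The pair $(z,\xi/\varrho)$ solves \eqref{eq:cas} up to an error $O(\varrho+\varepsilon/\varrho)$. Together with \eqref{eq:graph}, this gives $|\tilde h-h|\le\bar\alpha/2$, provided that $\varrho+\varepsilon/\varrho$ is small and $(z,\xi/\varrho)$ starts near $(\zd,\hat\xi_0)$. Then $\alpha\mapsto\alpha-\tilde h(\alpha)$ maps the ball $|\alpha|\le\bar\alpha$ continuously into itself. By Brouwer's theorem, $\tilde h$ has a zero. Compactness of the unit sphere proves the claim.

\emph{Conclusion.} Fix a small $\delta'<\delta$, and then take $\varrho_0,\varepsilon_0$ small. Finitely many inputs bring every $z(0)\in\mathcal X$ within $\delta'$ of $\zd$, with $|\xi|\le C(|\xi(0)|+\varepsilon)\le\varrho_1$. If now $|\xi|\ge N\varepsilon$, we land and switch to the nominal law. Otherwise we apply the nominal law at once. As long as $|\xi|\le N\varepsilon$, exponential stability of the nominal loop keeps $|z-\zd|\le\delta$ and $\eta\in\mathcal N$. If this lasts forever, the solution converges. If not, $|\xi|$ reaches $N\varepsilon$, and we land at that time. In all cases \eqref{eq:imp} holds.

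If the linearization is stabilizable, a linear feedback gives exponential stability and respects \eqref{eq:imp} on a small neighborhood of $\tilde\eta$. Initial states in it are assigned an empty first stage. Every other initial state enters it in finite time under the input just constructed. The same input works for nearby initial states, with $C+1$ in place of $C$. Compactness gives a finite list.
\end{proof}

\section{Tracking Control Design}\label{sec:track}

The integer $\nu$ is shared by all regular references. Therefore, the information obtained on the static branch also applies to moving targets.

\begin{Thm}\label{th:track}
In the setting of Theorem~\ref{th:main}(i), let $(z^\star,u^\star)$ be a regular reference such that $z^\star(0)$ can be steered to and from $\zd$. Suppose that at most $k$ eigenvalues of its Floquet matrix $\bar A$ have nonnegative real part, which is automatic if $d=1$. Then the conclusion of Theorem~\ref{th:main}(i) holds with $(z^\star(t),u^\star(t))$ in place of $(\zd,\ud)$, with a $T$-periodic second stage, and with $\sigma=-a_{k+1}>0$ computed from $\bar A$.
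\end{Thm}

\begin{proof}
Let $L$ be an eigenline or eigenplane of $\bar A$ with real part $a_{k+1}$. Let $\chi$ be the eigendirection of $A(\zd)$ for the real eigenvalue $a_1(1)$. Add the reference to the family $\{z_s:s\in\mathcal S\}$. By Lemmas~\ref{le:index} and \ref{le:inertia}, $(\zd,\chi)$ can be steered into $\{z^\star(0)\}\times\PP L$.

By Lemma~\ref{le:chain}, $(\zd,\chi)$ is reachable from every point of $\mathcal Z\times\PP$. It is fixed by the input $\ud$, so we can wait there for any length of time. We can thus arrange that the arrival time at $z^\star(0)$ is a multiple of $T$. Lemma~\ref{le:hold} and the compactness argument of Theorem~\ref{th:main} finish the proof for $\xi(0)\ne0$. For $\xi(0)=0$, use \eqref{eq:law} constructed for the nominal system alone.

Finally, $\operatorname{tr}A(z)=-\operatorname{tr}(R\,\nabla^2_{p_\theta}\HH)<0$. By Liouville's formula $\operatorname{tr}\bar A<0$, so $a_2<0$ if $d=1$.
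\end{proof}

\section{Coupled Damping and Performance Assessment}\label{sec:damp}

At the set-point, for a real eigenvalue with left eigenvector $\ell$, the law \eqref{eq:law} has the form
\begin{equation}\label{eq:ncd}
u=\ud+\Lambda_z(z-\zd)+\frac{\Lambda_\theta\theta+D\,p_\theta}{\ell^\top\xi}
\end{equation}
with constant gains. The term $Dp_\theta$ feeds mechanical momentum into the electrical subsystem, as the coupled damping of \cite{JBYS} does. Without the denominator it would have no effect on the lateral linearization. Dividing by the amplitude makes its effect independent of scale. The next result shows what this gains.

\begin{pro}\label{pr:rate}
Let Assumptions~\ref{as:mirror} and \ref{as:branch} hold, and suppose that $A(z_s)$ has no real eigenvalue for some $s$. Put $\lambda_*=\max\{a<0:P_1(a)\succeq0\}$. Then Theorem~\ref{th:main}(i) holds with $\sigma=-\lambda_*$, and with a second stage of the form \eqref{eq:ncd} for $\xi(0)\neq0$. Moreover, if $\phi$ spans the kernel of $P_1(a_1(1))$, then
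\[
\sigma\ge a_1(1)+\frac{\phi^\top R\phi}{\phi^\top M_1\phi}.
\]
\end{pro}

\begin{proof}
The number $\lambda_*$ exists because $P_1(a)\succ0$ for large $|a|$, while $P_1(0)\not\succeq0$. By maximality, $P_1(\lambda_*)$ is singular, so $\lambda_*$ is an eigenvalue of $A(\zd)$. Also, $P_1(a)$ has a negative eigenvalue for all $a\in(\lambda_*,a_1(1))$.

Let $\nu$ be as in Lemma~\ref{le:index}. Having no real eigenvalue is an open condition, so it holds at some $s\in\mathcal S$. If $\nu<2d$, then \eqref{eq:count} gives $\iota=0$. Thus $P_1(a)\succ0$ for $a$ slightly below $a_\nu(1)$, which forces $a_\nu(1)\le\lambda_*$. If $\nu=2d$, this inequality is trivial. Hence the eigenline of $\lambda_*$ is reachable and can serve as $L$ in the proof of Theorem~\ref{th:main}.

Finally, the quadratic $\phi^\top P_1(a)\phi$ is negative between its roots $-a_1(1)-\phi^\top R\phi/\phi^\top M_1\phi$ and $a_1(1)$. So $\lambda_*$ is at most the smaller root.
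\end{proof}

Thus the asymptotic decay rate exceeds the growth rate of the strongest lateral instability, however small the natural damping $R\succ0$ is.

\section{Examples}\label{sec:ex}

\subsection{Optical switch with a lateral mode}

Consider the comb-drive optical switch of \cite{JBYS}, and add the standard lateral displacement $\theta$ of the fingers in a gap $g_0$ \cite{LGE}. With overlap $w=\qn+c_0>0$ and $|\theta|<g_0$,
\begin{equation}\label{eq:comb}
\HH=\frac{p_{\mathtt n}^2+p_\theta^2}{2m}+\Vn(\qn)+\frac{\kappa\theta^2}{2}+\frac{\xe^2}{2c_1w}\Big(1-\frac{\theta^2}{g_0^2}\Big),\qquad
\Vn=\tfrac12b_1\qn^2+\tfrac14b_2\qn^4 .
\end{equation}
Further, $R_{\mathtt m}=\operatorname{diag}(\rn,r)$, $J_{\mathtt e}=0$ and $R_{\mathtt e}=G_{\mathtt e}>0$. All constants are positive. We assume that the drive mode is underdamped, $\rn^2<4mb_1$. The parameters of \cite{JBYS} give $\rn^2\approx3\cdot10^{-13}$ and $4mb_1\approx4\cdot10^{-9}$.

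At $\theta=0$, the drive force is $\mathsf f=\xe^2/(2c_1w^2)$ and the lateral stiffness is $K=\kappa-2w\mathsf f/g_0^2$. On the equilibria with $\qn,\xe>0$, we have $\mathsf f=\Vn'$ and $u=\sqrt{2\Vn'/c_1}$. So $K$ decreases with $\qn$, and vanishes at the side pull-in position $q_{\mathtt{sp}}$ given by $2w\Vn'=\kappa g_0^2$.

\begin{cor}\label{co:comb}
Let $\ed$ be any of these equilibria with $\qn>q_{\mathtt{sp}}$.
\begin{itemize}
\item[(i)] If $r^2<4m\kappa$, then for every $\delta>0$ a two-stage controller drives all initial states in a neighborhood of the unloaded rest state exponentially to $\ed$, without contact and with $|u|<\ud+\delta$.
\item[(ii)] If $r^2\ge4m\kappa$, then no input, of any size, drives an initial state with $\theta\ne0$ and $p_\theta=0$ to $\ed$.
\end{itemize}
\end{cor}

\begin{proof}
(i) Start the branch at a small $\qn>0$, where $r^2<4mK$, so that it is ringing. Assumption~\ref{as:branch}(a) holds because $\partial\mathsf f/\partial\xe\ne0$, and (c) and (d) are clear.

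For (b), each $c_{ij}$ is a nonzero multiple of $\nabla_z(w\mathsf f)$. With $\mu=\lambda_i-\lambda_j$, the kernel of $[F_s-\mu I\ \ B]$ is spanned by the variation with $\delta\qn=1$ and $\delta\mathsf f=m\mu^2+\rn\mu+\Vn''$. So \eqref{eq:rank} is equivalent to
\begin{equation}\label{eq:test}
m\mu^2+\rn\mu+\Vn''+\Vn'/w\ne0 .
\end{equation}
The roots of this quadratic are non-real, with real part $-\rn/(2m)\ne0$. On the other hand, $\mu=\pm\sqrt{r^2-4mK}/m$ is real or purely imaginary. Hence every equilibrium of the branch except the critically damped one is well coupled.

Take $\WW=\{w>0,\ |u|<\ud+\delta\}$. The nominal rest state is exponentially stable for $u=0$. If the branch starts close enough to it, the small constant input $u_0$ makes it converge to $z_0$. So the rest state lies in the open set $\mathcal Z$, and Theorem~\ref{th:main}(i) applies.

(ii) The lateral equation is exactly $m\ddot\theta+r\dot\theta+K\theta=0$, with $K=\kappa-\xe^2/(c_1wg_0^2)\le\kappa\le r^2/(4m)$. For $S=m\theta\dot\theta+r\theta^2/2$ we obtain
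\[
\dot S=m\dot\theta^2-K\theta^2\ge m\Big(\dot\theta+\frac{r\theta}{2m}\Big)^2-\frac rmS .
\]
Since $S(0)>0$, the function $S$ stays positive. Near $\ed$ we have $K<0$, so $\dot S\ge0$ there. Hence $S$ cannot tend to zero along a solution that converges to $\ed$.
\end{proof}

\subsection{Many unstable modes and one voltage}

In \eqref{eq:comb}, let $\theta\in\Rr^d$ and $R=rI$. Replace $\kappa\theta^2$ by $\sum_j\kappa_j\theta_j^2$, with $0<\kappa_1<\dots<\kappa_d$. Replace $\theta^2/g_0^2$ by $\theta^\top G\theta$, where $G=g_0^{-2}(I+\mathbf 1\mathbf 1^\top)$ and $\mathbf 1$ is the vector of ones. Then $K=\operatorname{diag}(\kappa_j)-2w\mathsf fG$.

An eigenvector of $K$ orthogonal to $\mathbf 1$ would be an eigenvector of $\operatorname{diag}(\kappa_j)$, hence a coordinate vector, which is impossible. Thus $K$ has simple eigenvalues, which gives Assumption~\ref{as:branch}(c). Its orthonormal eigenvectors also satisfy $\phi_i^\top G\phi_j\ne0$ for all $i,j$. So \eqref{eq:rank} again reduces to \eqref{eq:test}.

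The lateral eigenvalues are $-r/(2m)\pm\varsigma_j$, where the real numbers $\varsigma_j^2$ are distinct and increase strictly with $\qn$. A multiple eigenvalue requires $\varsigma_j=0$ for some $j$. Failure of \eqref{eq:test} requires $\varsigma_j^2=\rn^2/(4m^2)$, and singularity of $K$ requires $\varsigma_j^2=r^2/(4m^2)$. Hence Assumption~\ref{as:branch} holds for all but at most $3d$ set-points beyond side pull-in.

If $r^2<4m\kappa_1$, Theorem~\ref{th:main}(i) regulates each of these set-points with a single voltage. This includes distant set-points, where all $d$ lateral modes are unstable. If $r^2\ge4m\kappa_1$, Theorem~\ref{th:main}(ii) applies instead.

\begin{Rem}
Some nondegeneracy is necessary. Take instead $d=2$, $\kappa_1=\kappa_2$ and $G=g_0^{-2}I$, as in a device with rotational symmetry. Then $\theta_1$ and $\theta_2$ solve the same scalar linear equation. If $z\to\zd$ beyond side pull-in, the function $S$ shows that this equation has a solution whose state does not tend to zero. So convergence to $\ed$ is possible only if $(\theta_1,\dot\theta_1)$ and $(\theta_2,\dot\theta_2)$ are initially linearly dependent, however light the damping.
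\end{Rem}

\section{Concluding Remarks}\label{sec:con}

For mirror-symmetric weakly coupled EM systems, side pull-in ends Lyapunov stabilizability, but it need not end the travel range. Under Assumption~\ref{as:branch}, and apart from ties, near-static regulation beyond it is decided by whether the dominant lateral mode is oscillatory somewhere on the branch. The number of unstable modes does not enter.

The results concern finitely many modes and a known model. They require measurement of the full state, including the direction of a small lateral motion. The first stage is obtained by a compactness argument, and we have not estimated its duration or the constants $C$ and $\varrho_0$. Such estimates, the effect of measurement noise, and the borderline case remain open.

\end{document}
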